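Claude

*Autonomous unpublished manuscript*

*Research article*

# The best contraction in the viscosity method for Gaussian least squares: A Steiner formula for monotone operators with application to sparse recovery

**Abstract:** When a least squares problem has many solutions, a viscosity method returns the one selected by a contraction $V$. We ask how accurate this solution can be when $V$ is chosen freely, and in particular when $V$ is not a gradient. We assume that the $m\times n$ matrix is Gaussian with $m/n\to\delta\in(0,1)$, that the unknown vector has i.i.d. coordinates of finite positive variance, and that $V$ does not depend on the data. We prove an exact Steiner-type formula for the law of the selected point and deduce a Gaussian comparison theorem that needs no potential function. For each contraction constant $\alpha$, we then express the least asymptotic mean squared error by a scalar variational problem and show that coordinatewise contractions approach it. The same holds with Gaussian noise if $I-V$ may also be used as a penalty. For noiseless sparse vectors whose nonzero entries have an atomless law with balanced signs, the least error has order $(1-\alpha)^2$ above the Donoho–Tanner threshold. Below that threshold, the error is bounded away from zero for all contractions.

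**Keywords:** equilibrium problems; viscosity method; monotone operators; Steiner formula; Gaussian comparison; sparse recovery

**Mathematics Subject Classification:** 47H05, 65K15, 60D05, 62J07

## 1. Introduction

Given a closed convex set $\mathcal K\subset\mathbb R^n$ and a bifunction $f$ vanishing on the diagonal, write $EP(f,\mathcal K)$ for the set of $u\in\mathcal K$ with

$$f(u,v)\ge0,\quad\forall v\in\mathcal K.\tag{1.1}$$

The viscosity method of Moudafi [12] uses a contraction $V$ to choose one solution among many. Suantai et al. [15] combined it with inertia and the extragradient method in the scheme

$$\begin{cases}w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1}),\\ y_i=\arg\min_{y\in\mathcal K}\{\lambda_if(w_i,y)+\frac12\|y-w_i\|^2\},\\ z_i=\arg\min_{y\in\mathcal K}\{\lambda_if(y_i,y)+\frac12\|y-w_i\|^2\},\\ x_{i+1}=(1-t)w_i+tz_i,\end{cases}\tag{1.2}$$

which is designed to converge to the point

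$$u=P_{EP(f,\mathcal K)}V(u).\tag{1.3}$$

They apply it to the output weights of an extreme learning machine with hidden layer matrix $H$ and targets $T$. Their stated model is the LASSO, but they take $f(z,y)=\langle H^\top(Hz-T),y-z\rangle$ and $V(z)=Cz$. This bifunction contains no $\ell_1$ term, and (1.3) is the least squares solution of minimal Euclidean norm for every $C\in(0,1)$. Any preference for sparsity would have to come from $V$. This suggests a question: *can a contraction do the work of the missing penalty, or do better, and what is the best contraction with a given constant?*

Let $H$ be $m\times n$ of rank $m<n$, put $F=I-V$, and let $\lambda\ge0$. We study the unique solution $(\hat z,w)$ of

$$F(\hat z)=H^\top w,\qquad H\hat z+\lambda w=T.\tag{1.4}$$

For $\lambda=0$, $\hat z$ is the point (1.3) with $\mathcal K=\mathbb R^n$. For $\lambda>0$, it solves the penalized equation $H^\top(Hz-T)+\lambda F(z)=0$. Our results concern this point and do not depend on the algorithm that computes it.

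When $F$ is the gradient of a convex function and $H$ is Gaussian, much is known. The threshold for $\ell_1$ recovery is described in [1, 8]. Exact errors are given by approximate message passing [3] and by the convex Gaussian min-max theorem [17].

The closest result is due to Celentano and Montanari [7]. We quote it in the scalar form obtained by Celentano [6, Theorems 3 and 4]. Suppose that $T=Hx+\sigma\xi$ as in Condition 2.4 below, with the coordinates of $x$ distributed as $X$. For an independent standard normal $Z$, let

$$R(\tau)=\min\{\mathbb E(\eta(X+\tau Z)-X)^2:\eta\text{ nondecreasing and 1-Lipschitz}\}.$$

Then permutation invariant convex penalties that satisfy a bounded width condition have asymptotic mean squared error at least

$$\delta(\tau_{\rm cvx}^2-\sigma^2),\qquad\tau_{\rm cvx}=\sup\{\tau>0:R(\tau)>\delta(\tau^2-\sigma^2)\},\tag{1.5}$$

where $\sup\emptyset=0$. More recently, Varma and Hassibi [19] studied optimal convex potentials for interpolation, and Tan et al. [16] proved lower bounds for convex penalties under rotationally invariant designs. Traonmilin et al. [18] showed that $\ell_1$ is an optimal convex regularizer for criteria based on restricted isometry.

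These results assume that a function is minimized. A general contraction has no potential, and neither do the learned monotone operators used in plug-and-play methods [13]. For them (1.4) is not a min-max problem, so the theorem of [17] does not apply. State evolution [4] does allow maps that are not gradients, but it describes finitely many steps of one iteration. We need a bound on the solution of (1.4) that is uniform over all contractions.

In this paper, we obtain such a bound from integral geometry.

- Theorem 3.2 is an exact formula for the law of the selected point when $F$ is smooth. It yields a nonasymptotic Gaussian comparison for every contraction (Theorem 3.3).
- Under Condition 2.4, Theorem 3.7 determines the least asymptotic error for each contraction constant. Corollary 3.8 extends (1.5) to the least-norm solution for every deterministic maximal monotone regularizer, with no potential, symmetry or width assumption.
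- Theorem 4.1 answers the question above for a standard noiseless sparse model.

## 2. Preliminaries

We use the following facts from [2]. The resolvent $J_\gamma=(I+\gamma\mathcal A)^{-1}$ of a maximal monotone operator $\mathcal A$ is continuous in $\gamma>0$, and both $J_\gamma$ and $I-J_\gamma$ are nonexpansive. The resolvents on $\mathbb R$ are exactly the nondecreasing 1-Lipschitz functions.

If $V$ is a contraction with constant $\alpha<1$, then $F=I-V$ is 2-Lipschitz and strongly monotone:

$$\langle F(z)-F(y),z-y\rangle\ge(1-\alpha)\|z-y\|^2.$$

Conversely, every Lipschitz strongly monotone map is a positive multiple of such an $F$. We write $z_0$ for the zero of $F$. With $J_0=I$ and $J_\infty\equiv z_0$, the resolvent of $F$ is continuous in $\gamma\in[0,\infty]$.

**Lemma 2.1.** *For $0\le\gamma<\gamma'\le\infty$, the resolvents of $F$ satisfy*

$$\|J_\gamma s-J_{\gamma'}s\|^2\le\|s-J_{\gamma'}s\|^2-\|s-J_\gamma s\|^2.$$

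*Proof.* By continuity, assume $0<\gamma<\gamma'<\infty$. Put $d=s-J_\gamma s$ and $d'=s-J_{\gamma'}s$. Monotonicity gives $\langle d/\gamma-d'/\gamma',d'-d\rangle\ge0$, that is, $(1/\gamma-1/\gamma')\langle d,d'-d\rangle\ge\|d'-d\|^2/\gamma'$. Hence $\langle d,d'-d\rangle\ge0$, which is the claim. $\square$

Let $\mathrm{Gr}(d,n)$ be the manifold of $d$-dimensional subspaces of $\mathbb R^n$. Its tangent space at $N$ is $\mathrm{Hom}(N,N^\perp)$, with the Hilbert–Schmidt norm. Let $\omega_k=2\pi^{k/2}/\Gamma(k/2)$ be the area of the unit sphere of $\mathbb R^k$.

**Lemma 2.2.** [14] *The volume of $\mathrm{Gr}(d,n)$ is $O_n/(O_dO_{n-d})$, where $O_k=\omega_1\cdots\omega_k$ and $O_0=1$.*

Now let $x\in\mathbb R^n$ have independent coordinates distributed as a fixed $X\in L^2$. Let $g\in\mathbb R^n$ and $g_0\in\mathbb R$ be standard Gaussian, with $x,g,g_0$ independent. We call events $E_n$ *negligible* if $\sqrt n\,\mathbb P(E_n\mid x)\to0$ in probability. A union of a fixed number of negligible events is negligible.

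**Lemma 2.3.** *If the real functions $\Phi_n(x,g)$ have uniformly bounded Lipschitz constants, then $\operatorname{Var}\Phi_n=o(n)$, and the events $\{|\Phi_n-\mathbb E\Phi_n|>\varepsilon\sqrt n\}$ are negligible for each $\varepsilon>0$.*

*Proof.* Take the Lipschitz constants to be at most 1, and put $\phi(x)=\mathbb E[\Phi_n\mid x]$. Gaussian concentration [5] gives $\mathbb P(|\Phi_n-\phi|>t\mid x)\le2e^{-t^2/2}$. It therefore suffices to show that $\operatorname{Var}\phi(x)=o(n)$.

Let $y$ be the projection of $x$ onto $[-K,K]^n$. Then $\mathbb E(\phi(x)-\phi(y))^2\le n\mathbb E(|X|-K)_+^2$. Let $\mu$ be a median of $\phi(y)$, and let $d$ be the Hamming distance from $y$ to $\{\phi\le\mu\}\cap[-K,K]^n$. The Efron–Stein inequality [5] gives $\operatorname{Var}d\le n/2$. Since $\mathbb P(d=0)\ge1/2$, we get $\mathbb Ed\le\sqrt n$.

Now $(\phi(y)-\mu)_+^2\le4K^2d$, and the negative part is treated in the same way. Thus $\mathbb E(\phi(y)-\mu)^2\le8K^2\sqrt n$. Let $n\to\infty$ and then $K\to\infty$. $\square$

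The asymptotic results use the following model.

**Condition 2.4.**

(A1) $H$ is $m\times n$ with independent $N(0,1/m)$ entries, and $m/n\to\delta\in(0,1)$.

(A2) The coordinates of $x$ are independent copies of $X$, where $0<\operatorname{Var}X<\infty$.

(A3) $T=Hx+\sigma\xi$, where $\sigma\ge0$ is fixed, $\xi$ is standard Gaussian, and $H,x,\xi$ are independent.

(A4) The contraction $V=V_n$ and the number $\lambda=\lambda_n\ge0$ are deterministic. They may depend on $n$, $m$, $\sigma$ and the law of $X$.

## 3. Main results

We first define the quantity that will turn out to be the least error. Throughout, $Z$ is standard normal and independent of $X$.

**Definition 3.1.** For $\alpha\in[0,1]$, let $\mathcal N_\alpha$ consist of the functions $\eta:\mathbb R\to\mathbb R$ whose difference quotients lie in some interval $[l,h]\subset[0,1]$ with

$$(1-\alpha)h(1-l)\le(1+\alpha)l(1-h).\tag{3.1}$$

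A pair $(\tau,\eta)\in(0,\infty)\times\mathcal N_\alpha$ is *admissible* if

$$\mathbb E(\eta(X+\tau Z)-X)^2\le\delta(\tau^2-\sigma^2),\qquad\mathbb E\eta'(X+\tau Z)\le\delta.\tag{3.2}$$

Let $\tau_\alpha^*$ be the infimum of $\tau$ over admissible pairs, and put

$$\mathcal E_\alpha=\delta\big((\tau_\alpha^*)^2-\sigma^2\big).$$

Constant functions are admissible for large $\tau$, so $\sigma\le\tau_\alpha^*<\infty$. The class $\mathcal N_1$ consists of all nondecreasing 1-Lipschitz functions. We use Stein's identity $\tau\mathbb E\eta'(X+\tau Z)=\mathbb E[Z\eta(X+\tau Z)]$ without further comment.

Our starting point is geometric. Let $F$ be Lipschitz and strongly monotone on $\mathbb R^n$, $n\ge2$, and fix $x\ne z_0$. For a subspace $N$, let $z(N)$ be the unique point of $x+N$ with $F(z(N))\perp N$. When $F=I-V$, this is the fixed point of $P_{x+N}V$. Put

$$\Sigma=\{z\notin\{x,z_0\}:\langle F(z),z-x\rangle=0\}.$$

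Let $N_m$ be a uniformly distributed subspace of codimension $m\in\{1,\dots,n-1\}$. Then $z(N_m)\in\Sigma$ almost surely, because the events $F(x)\perp N_m$ and $z_0-x\in N_m$ are null. For $z\in\Sigma$ and $p\in(0,1)$, define the unit vectors

$$a(z)=\frac{z-x}{\|z-x\|},\qquad b(z)=\frac{F(z)}{\|F(z)\|},\qquad\Psi_p(z)=\sqrt p\,a(z)+\sqrt{1-p}\,b(z).$$

The next identity is modelled on the Steiner formula for convex cones [11], with the pairs $(a,b)$ in place of the normal bundle of a cone.

**Theorem 3.2.** *Suppose also that $F$ is smooth, and let $g$ be standard Gaussian in $\mathbb R^n$. Then $\Psi_p$ is injective, and for every Borel set $A\subset\Sigma$,*

$$\mathbb P\Big(\frac g{\|g\|}\in\Psi_p(A)\Big)=\sum_{m=1}^{n-1}c_{n,m}(p)\,\mathbb P(z(N_m)\in A),\tag{3.3}$$

*where*

$$c_{n,m}(p)=\frac{\Gamma(\frac n2)}{2\,\Gamma(\frac{m+1}2)\Gamma(\frac{n-m+1}2)}\,p^{\frac{m-1}2}(1-p)^{\frac{n-m-1}2}.$$

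*Proof.* Translate so that $x=0$. Suppose that $\Psi_p(z)=\Psi_p(z')$, and use primes for the vectors at $z'$. Taking the inner product with $a'$ gives

$$\sqrt{1-p}\,\langle b,a'\rangle=\sqrt p\,(1-\langle a,a'\rangle)\ge0.$$

Similarly $\langle b',a\rangle\ge0$. Hence $\langle F(z)-F(z'),z-z'\rangle=-\langle F(z),z'\rangle-\langle F(z'),z\rangle\le0$, so $z=z'$.

*The hypersurface.* At $z\in\Sigma$, the derivative of $\langle F(z),z\rangle$ in a direction $v$ is

$$\langle F'(z)v,z\rangle+\langle F(z),v\rangle.\tag{3.4}$$

This is positive for $v=a$. Thus $\Sigma$ is a smooth hypersurface transversal to $a$, and $a$ is a local diffeomorphism from $\Sigma$ to the sphere. Give $\Sigma$ the metric pulled back by $a$. Then $da$ identifies its tangent space isometrically with $W\oplus\mathbb Rb$, where $W=\{a,b\}^\perp$.

Define $B:W\to W$ by $By=P_W\,db(v)$, where $v$ is the tangent vector with $da(v)=y$. Since $v\in\|z\|y+\mathbb Ra$, we have $v\perp b$. As (3.4) vanishes, it follows that $F'(z)v\perp a$. Therefore

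$$\langle By,y\rangle=\frac{\langle F'(z)v,v\rangle}{\|z\|\,\|F(z)\|}\ge0.$$

Although $B$ need not be symmetric, this shows that every compression of $B$, and every $tI+B$ with $t>0$, has nonnegative determinant. Write $\operatorname{tr}_jB$ for the sum of the principal minors of order $j$. It does not depend on the basis.

*The left side.* The tangent space of the sphere at $\Psi_p(z)$ is $W\oplus\mathbb Rq$, where $q=-\sqrt{1-p}\,a+\sqrt p\,b$. Since $a,b$ are orthonormal,

$$\langle d\Psi_p,q\rangle=p\langle da,b\rangle-(1-p)\langle db,a\rangle=\langle da,b\rangle.$$

So $d\Psi_p$ is block triangular, with Jacobian $\det(\sqrt p\,I_W+\sqrt{1-p}\,B)$. By injectivity and the area formula, the left side of (3.3) equals

$$\frac1{\omega_n}\sum_{j=0}^{n-2}p^{\frac{n-2-j}2}(1-p)^{\frac j2}\int_A\operatorname{tr}_jB.\tag{3.5}$$

*The right side.* Fix $m$ and put $j=n-m-1$. Consider the bundle of pairs $(z,N')$, where $z\in\Sigma$ and $N'\subset W$ has dimension $j$. The map $(z,N')\mapsto N=\mathbb Ra\oplus N'$ sends the part over $A$ bijectively onto $\{N:z(N)\in A\}$.

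Along a curve in the bundle, the velocity $\Xi\in\mathrm{Hom}(N,N^\perp)$ of $N$ has three orthogonal components:

$$\Xi a=P_{N^\perp}da,\qquad P_{N'}\Xi^\top b=-P_{N'}db,\qquad Y=P_{W\ominus N'}\,\Xi|_{N'}.$$

Give the bundle the metric $\|da\|^2+\|Y\|^2$. Its projection to $\Sigma$ is then a Riemannian submersion with fibres isometric to $\mathrm{Gr}(j,n-2)$. The differential of our map is

$$(P_{N^\perp}da,\ P_{N'}da,\ Y)\longmapsto(P_{N^\perp}da,\ -P_{N'}db,\ Y),$$

whose Jacobian is $\det(P_{N'}B|_{N'})$. Computing $\operatorname{tr}_jB$ in a random orthonormal basis shows that the mean of this determinant over $N'$ is $\binom{n-2}j^{-1}\operatorname{tr}_jB$. The area formula and Lemma 2.2 now give

$$\int_A\operatorname{tr}_jB=\binom{n-2}{m-1}\frac{\omega_n\omega_{n-1}}{\omega_m\omega_{n-m}}\,\mathbb P(z(N_m)\in A).$$

Insert this in (3.5) and apply the duplication formula for $\Gamma$ to obtain (3.3). $\square$

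All terms of (3.3) are nonnegative, so we may keep only one. This compares a random matrix with a random vector. Let $\mathcal Z=\mathcal Z(x,g,g_0)$ be the set of $z$ for which there are $\tau,\gamma>0$ with

$$\begin{gathered}z=J_\gamma(x+\tau g),\qquad\|z-x\|^2=m(\tau^2-\sigma^2),\\ \langle z-x,g\rangle=m\tau(1-\lambda/\gamma)+\sigma\sqrt m\,g_0.\end{gathered}\tag{3.6}$$

These are finite-sample versions of the equations known for convex penalties [3, 7].

**Theorem 3.3.** *Let $V$ be any contraction of $\mathbb R^n$. Fix $x\ne z_0$, $1\le m<n$ and $\sigma,\lambda\ge0$. Let $H$ have independent $N(0,1/m)$ entries, and let $T=Hx+\sigma\xi$ with an independent standard Gaussian $\xi$. Then for every open $A\subset\mathbb R^n$, the solution of (1.4) satisfies*

$$\mathbb P(\hat z\in A)\le C_0\sqrt m\,\big[\mathbb P(\mathcal Z\cap A\ne\emptyset)+\mathbb P(\|g\|^2\le m)\big],\tag{3.7}$$

*where $C_0$ is an absolute constant.*

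*Proof.* We absorb the noise and the penalty into $L$ extra columns. That many weak features imitate a ridge penalty is a known idea; see [10].

Let $V_L$ be a mollification of $V$ with $\sup\|V_L-V\|\le1/L$. Put $F_L=I-V_L$ and $K_L=L/(m(\lambda+1/L))$. On $\mathbb R^n\times\mathbb R^L$, define

$$\tilde F(z,v)=(F_L(z),K_Lv),\qquad\tilde x=(x,\sigma\sqrt m\,\mathbf e_1).$$

Then $\tilde F(\tilde x)\ne0$ for large $L$. Let $G$ consist of the first $L$ terms of an i.i.d. sequence of $N(0,I_m/m)$ columns, independent of $H$, whose first term is $\xi/\sqrt m$. The matrix $[H\ G]$ has a uniformly distributed kernel and maps $\tilde x$ to $T$.

The point $(z_L,v_L)$ selected by $\tilde F$ from $\tilde x+\ker[H\ G]$ satisfies

$$F_L(z_L)=H^\top w_L,\qquad K_Lv_L=G^\top w_L,\qquad Hz_L+\Lambda_Lw_L=T,$$

where $\Lambda_L=GG^\top/K_L\to\lambda I$ almost surely. If $H\bar z=T$, then $\langle F_L(z_L),z_L-\bar z\rangle=-\langle w_L,\Lambda_Lw_L\rangle\le0$. Strong monotonicity bounds $z_L$, and injectivity of $H^\top$ then bounds $w_L$. Every cluster point solves (1.4). Hence, almost surely,

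$$z_L\to\hat z,\qquad\|v_L\|^2=\langle w_L,\Lambda_Lw_L\rangle/K_L\to0.\tag{3.8}$$

Almost surely $\hat z\notin\{x,z_0\}$, since the events $F(x)\in\operatorname{ran}H^\top$ and $H(z_0-x)=\sigma\xi$ are null. It therefore suffices to bound $\mathbb P(\hat z\in A')$ for open sets $A'$ with compact closure $Q\subset A\setminus\{x,z_0\}$.

Apply Theorem 3.2 to $\tilde F$, with $p=m/(n+L)$, on the part of its hypersurface in $Q\times\{\|v\|\le1\}$. Write the Gaussian vector as $(g,g')$, where $g'$ consists of the first $L$ terms of an i.i.d. sequence starting with $g_0$. Put $m_L=p\|(g,g')\|^2$, so that $m_L\to m$ almost surely. On the event $E_L$ on the left of (3.3), there are $z\in Q$, $\|v\|\le1$ and $\tau,\gamma>0$ with

$$\begin{gathered}z+\gamma F_L(z)=x+\tau g,\qquad(1+\gamma K_L)v=\sigma\sqrt m\,\mathbf e_1+\tau g',\\ \|z-x\|^2+\|v-\sigma\sqrt m\,\mathbf e_1\|^2=m_L\tau^2,\\ \langle z-x,g\rangle+\langle v,g'\rangle-\sigma\sqrt m\,g_0=m_L\tau.\end{gathered}\tag{3.9}$$

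By Stirling's formula,

$$\lim_{L\to\infty}c_{n+L,m}\Big(\frac m{n+L}\Big)=\frac{(m/2)^{(m-1)/2}e^{-m/2}}{2\Gamma(\frac{m+1}2)}\ge\frac1{C_0\sqrt m}.$$

Thus (3.8) and Fatou's lemma give

$$\mathbb P(\hat z\in A')\le C_0\sqrt m\,\limsup_L\mathbb P(E_L)\le C_0\sqrt m\,\mathbb P(E_L\text{ infinitely often}).$$

Suppose that infinitely many $E_L$ occur. Since $Q$ is compact and avoids $x$ and $z_0$, a subsequence of the triples $(z,\tau,\gamma)$ in (3.9) converges in $Q\times(0,\infty)\times[0,\infty)$. If the limit has $\gamma=0$, then $z-x=\tau g$ and $\|z-x\|^2\le m\tau^2$, so $\|g\|^2\le m$. Otherwise, $\|g'\|^2/L\to1$ gives $\|v\|\to0$ and $\langle v,g'\rangle\to m\tau\lambda/\gamma$. The limit then satisfies (3.6). $\square$

Under Condition 2.4, $\mathbb P(x=z_0)\to0$ and $\mathbb P(\|g\|^2\le m)$ is exponentially small. Conditioning on $x$, we obtain for open sets $A_n$ defined by conditions on $\|z-x\|$ that

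$$\{\mathcal Z\cap A_n\ne\emptyset\}\text{ is negligible}\quad\Longrightarrow\quad\mathbb P(\hat z\in A_n)\to0.\tag{3.10}$$

The parameter $\tau$ in (3.6) is random and may be very small. The next lemma raises it to a prescribed value.

**Lemma 3.4.** *Let $J_\gamma$ be the resolvents of a maximal monotone operator on a real Hilbert space. Fix $x,g$, and put $e(\tau,\gamma)=(J_\gamma(x+\tau g)-x)/\tau$ for $\tau,\gamma>0$. Suppose that $e=e(\tau,\gamma)$ satisfies $\|e\|^2\le M$ and $\langle e,g\rangle\le M$. Then for each $\tau'>\tau$ there is $\gamma'\in(0,\infty)$ such that $e'=e(\tau',\gamma')$ satisfies*

$$\langle e',g\rangle\le M,\qquad\|e'\|^2+\|e'-e\|^2\le\|e\|^2.$$

*Proof.* Put $c=\tau'/\tau>1$ and $\gamma'=c\gamma/t$, where $t_0:=c/(2c-1)\le t\le1$. Monotonicity gives

$$\langle g-e-t(g-e'),\,e-ce'\rangle\ge0.$$

With $D=\|e'-e\|^2$ and $\Delta=\|e\|^2-\|e'\|^2$, this becomes

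$$\begin{aligned}(t+c)D&\le(2tc-t-c)\Delta+2(1-t)\big[\langle e,g\rangle+(c-1)\|e\|^2-c\langle e',g\rangle\big]\\&\le(2tc-t-c)\Delta+2c(1-t)\big[M-\langle e',g\rangle\big].\end{aligned}$$

At $t=t_0<1$ the coefficient of $\Delta$ vanishes, so $\langle e',g\rangle\le M$ there. Take the largest $t\in[t_0,1]$ with this property. Either $t=1$ or $\langle e',g\rangle=M$, and so

$$(t+c)D\le(2tc-t-c)\Delta.$$

If $t=t_0$, then $e'=e$. Otherwise $0<2tc-t-c\le t+c$, which gives $D\le\Delta$. $\square$

**Lemma 3.5.** *Assume (A2). Let $V$ be a contraction with constant at most $\alpha$, let $\gamma\in[0,\infty]$ and $\tau>0$, and put $s=x+\tau g$. There is $\eta\in\mathcal N_\alpha$ with*

$$\mathbb E(\eta(X+\tau Z)-X)^2\le\tfrac1n\mathbb E\|J_\gamma s-x\|^2,\qquad\mathbb E[Z\eta(X+\tau Z)]=\tfrac1n\mathbb E\langle J_\gamma s-x,g\rangle.$$

*Proof.* Define

$$\eta(t)=\frac1n\sum_{i=1}^n\mathbb E\,\big(J_\gamma(s_1,\dots,s_{i-1},t,s_{i+1},\dots,s_n)\big)_i.$$

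Both relations follow from the independence of the pairs $(x_i,g_i)$ and Jensen's inequality. For $\gamma=0$ or $\gamma=\infty$, $\eta$ is the identity or a constant.

Otherwise, let $d=(J_\gamma(s+t\mathbf e_i)-J_\gamma s)/t$ with $t\neq0$. The contraction property gives $\|(1+\gamma)d-\mathbf e_i\|\le\gamma\alpha\|d\|$. Squaring and using $\|d\|^2\ge d_i^2$, we get

$$\big((1+\gamma)^2-\gamma^2\alpha^2\big)d_i^2-2(1+\gamma)d_i+1\le0.$$

Hence $d_i$ lies between $l=(1+\gamma(1+\alpha))^{-1}$ and $h=(1+\gamma(1-\alpha))^{-1}$. These numbers satisfy (3.1), and averaging preserves the bounds. $\square$

**Lemma 3.6.** *Let $0<\operatorname{Var}X<\infty$, $\delta\in(0,1)$ and $\tau>\tau_\alpha^*$. There are a contraction $v$ of $\mathbb R$ with constant at most $\alpha$, and numbers $\gamma>0$ and $\lambda\ge0$, such that $\eta=(I+\gamma(I-v))^{-1}$ belongs to $\mathcal N_\alpha$ and*

$$\mathbb E(\eta(X+\tau Z)-X)^2=\delta(\tau^2-\sigma^2),\qquad\mathbb E\eta'(X+\tau Z)=\delta(1-\lambda/\gamma).\tag{3.11}$$

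*If $\sigma=0$, one can take $\lambda=0$.*

*Proof.* Take an admissible pair $(\tau_0,\eta_0)$ with $\tau_0<\tau$, and write $\eta_0=(I+\mathcal A)^{-1}$. Apply Lemma 3.4 in $L^2$, with $\mathcal A$ acting pointwise, $x=X$, $g=Z$ and $M=\delta$. We obtain a function $\eta=(I+\gamma'\mathcal A)^{-1}$ at level $\tau$. Its difference quotients are the images of those of $\eta_0$ under $q\mapsto q/(q+\gamma'(1-q))$. This increasing map preserves (3.1), so $\eta\in\mathcal N_\alpha$.

We claim that $e'\ne e$ in Lemma 3.4. Otherwise the continuous nondecreasing functions $\psi_0=(I-\eta_0)/\tau_0$ and $\psi=(I-\eta)/\tau$ satisfy $\psi_0(y+\tau_0t)=\psi(y+\tau t)$ for all real $t$ and all $y$ in the support of $X$. Two distinct values of $y$ show that $\psi_0$ is periodic, hence constant. Then $\eta_0'=1$, contrary to $\delta<1$.

Thus $(\tau,\eta)$ is admissible, and the first inequality in (3.2) is strict. We make three adjustments.

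First, we arrange that $[l,h]\subset(0,1)$. If $\alpha<1$ and $\eta$ is not constant, this follows from (3.1), since $h>0$ and $l\le\delta$. In the other cases, replace $\eta$ by $(1-t)\eta+t\delta I$ with small $t>0$. The pair stays admissible.

Second, if $\sigma=0$, put $k=\mathbb E\eta'(X+\tau Z)$ and replace $\eta$ by $(1-t)\eta+tI$, where $(1-t)k+t=\delta$. This leaves $(1-l)/(1-h)$ unchanged and does not increase $h/l$, so (3.1) persists. The new mean derivative is $\delta$. The new mean squared error, divided by $\tau^2$, is at most

$$(1-t)^2\delta+2t(1-t)k+t^2=\delta-(1-\delta)t^2\le\delta.$$

Third, add a constant to $\eta$ so that the first inequality in (3.2) becomes an equality.

Now put $\gamma=\frac12(1/l+1/h)-1$ and $v=I-(\eta^{-1}-I)/\gamma$. The Lipschitz constant of $v$ is at most

$$\frac{h(1-l)-l(1-h)}{h(1-l)+l(1-h)},$$

which is less than 1, and at most $\alpha$ by (3.1). The second equation of (3.11) defines $\lambda\ge0$, and $\lambda=0$ when $\sigma=0$. $\square$

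We can now identify the best contraction. The case $\alpha=1$ covers all sequences of contractions, however fast their constants tend to 1.

**Theorem 3.7.** *Assume Condition 2.4, and let $\alpha\in[0,1]$.*

(i) *If every $V_n$ has constant at most $\alpha$, then for each $\varepsilon>0$,*

$$\mathbb P\big(\tfrac1n\|\hat z-x\|^2\le\mathcal E_\alpha-\varepsilon\big)\to0.$$

(ii) *For every $E>\mathcal E_\alpha$, there are a contraction $v$ of $\mathbb R$ with constant at most $\alpha$ and a number $\lambda\ge0$, both independent of $n$, such that $V(z)=(v(z_1),\dots,v(z_n))$ gives $\frac1n\|\hat z-x\|^2\to E$ in probability. If $\sigma=0$, one can take $\lambda=0$.*

*Proof.* (i) We may assume that $\tau_\alpha^*>\sigma$. Fix $\tau\in(\sigma,\tau_\alpha^*)$, and put $s=x+\tau g$ and

$$A_n=\{z:\|z-x\|^2<m(\tau^2-\sigma^2)\}.$$

By (3.10), it suffices to show that $\{\mathcal Z\cap A_n\ne\emptyset\}$ is negligible.

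On this event, (3.6) has a solution at a level $\tau_0>0$ with $\sigma\le\tau_0<\tau$. The vector $e=(z-x)/\tau_0$ satisfies $\|e\|^2\le m(1-\sigma^2/\tau^2)$ and $\langle e,g\rangle\le m+\sqrt m|g_0|$. Lemma 3.4 gives $\gamma_*\in(0,\infty)$ with

$$\|J_{\gamma_*}s-x\|^2\le m(\tau^2-\sigma^2),\qquad\langle J_{\gamma_*}s-x,g\rangle\le\tau(m+\sqrt m|g_0|).\tag{3.12}$$

We replace the random $\gamma_*$ by one of boundedly many deterministic values. Put

$$r(\gamma)=\|J_\gamma s-x\|/\sqrt n,\qquad q(\gamma)=\|s-J_\gamma s\|/\sqrt n,$$

so that

$$\tfrac{2\tau}n\langle J_\gamma s-x,g\rangle=r(\gamma)^2+\tfrac{\tau^2}n\|g\|^2-q(\gamma)^2.\tag{3.13}$$

By Lemma 2.1, $q$ is nondecreasing. Its mean is continuous on $[0,\infty]$ and vanishes at 0.

Fix $0<\varepsilon<\min\{1,\tau\}$ and put $k=\lceil4\tau/\varepsilon\rceil$. For $0\le j\le k$, choose $\gamma_j$ with $\mathbb Eq(\gamma_j)=j\varepsilon$, starting from $\gamma_0=0$. If $j\varepsilon\ge\mathbb Eq(\infty)$, take $\gamma_j=\infty$ instead. By Lemma 2.3, outside a negligible event all $r(\gamma_j)$ and $q(\gamma_j)$ are within $\varepsilon$ of their means, $|\|g\|/\sqrt n-1|\le\varepsilon$, and $|g_0|\le\varepsilon\sqrt n$.

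Suppose that these bounds and (3.12) hold. Then $r(\gamma_*)\le\tau$ and $q(\gamma_*)\le3\tau$. Since either $\gamma_k=\infty$ or $q(\gamma_k)>3\tau$, we have $\gamma_{j-1}\le\gamma_*\le\gamma_j$ for some $j$. Hence $0\le q(\gamma_j)-q(\gamma_*)\le3\varepsilon$, and Lemma 2.1 gives $|r(\gamma_j)-r(\gamma_*)|=O(\sqrt\varepsilon)$. The implied constants here depend only on $\tau$.

The variances of $r(\gamma_j)$ and $q(\gamma_j)$ tend to zero by Lemma 2.3. So for large $n$, (3.12) and (3.13) show that one of the deterministic values $\gamma_j$ satisfies

$$\tfrac1n\mathbb E\|J_{\gamma_j}s-x\|^2\le\delta(\tau^2-\sigma^2)+O(\sqrt\varepsilon),\qquad\tfrac1n\mathbb E\langle J_{\gamma_j}s-x,g\rangle\le\delta\tau+O(\sqrt\varepsilon).$$

By Lemma 3.5, some $\eta_\varepsilon\in\mathcal N_\alpha$ then satisfies (3.2) up to $O(\sqrt\varepsilon)$.

This is impossible for small $\varepsilon$. Indeed, such functions are 1-Lipschitz with bounded values at 0, so along some sequence $\varepsilon\to0$ they would converge locally uniformly. Condition (3.1) is closed, and dominated convergence applies to the mean squared error and to $\mathbb E[Z\eta_\varepsilon(X+\tau Z)]$. The limit would be admissible at $\tau<\tau_\alpha^*$.

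Hence, for a small fixed $\varepsilon$ and all large $n$, the event $\{\mathcal Z\cap A_n\ne\emptyset\}$ lies in the negligible event discarded above.

(ii) Define $\tau>0$ by $E=\delta(\tau^2-\sigma^2)$, and take $v,\gamma,\lambda$ from Lemma 3.6. Let $\alpha'<1$ be the constant of $v$. Write $\langle\cdot,\cdot\rangle_m=\frac1m\langle\cdot,\cdot\rangle$, and put

$$z_*=J_\gamma(x+\tau g),\qquad d_*=z_*-x,\qquad\beta=\tau/\gamma.$$

Fix a small $\varepsilon>0$. By (3.11), (3.13) and Lemma 2.3, outside a negligible event each of

$$\|d_*\|_m^2-(\tau^2-\sigma^2),\quad\langle d_*,g\rangle_m-(\tau-\lambda\beta),\quad\|g\|_m-\delta^{-1/2},\quad\sigma g_0/\sqrt m$$

has absolute value at most $\varepsilon$.

Let $z\in\mathcal Z$ have parameters $\tau',\gamma'$, and put $d=z-x$ and $\beta'=\tau'/\gamma'$. Then $F(z_*)=\beta(g-d_*/\tau)$ and $F(z)=\beta'(g-d/\tau')$. The Cauchy–Schwarz inequality gives

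$$\langle d_*,d\rangle_m+\sigma^2\le\tau'\sqrt{\tau^2+\varepsilon}\le\tau'(\tau+\varepsilon/\tau).$$

Substituting this and (3.6), we obtain

$$\begin{aligned}\langle F(z_*),z_*-z\rangle_m&\le\lambda\beta(\beta'-\beta)+C\varepsilon(1+\tau'),\\ \langle F(z),z-z_*\rangle_m&\le\lambda\beta'(\beta-\beta')+C\varepsilon\beta',\end{aligned}$$

where $C$ does not depend on $n$, $\varepsilon$ or $z$. The terms with $\lambda$ add up to $-\lambda(\beta-\beta')^2\le0$. With $D=\|z-z_*\|_m$, it follows that

$$(1-\alpha')D^2\le C\varepsilon(1+\tau'+\beta').$$

Now $\tau'\le\sigma+\|d\|_m\le C(1+D)$. Since $\|d/\tau'\|_m\le1$ and $\delta<1$, we also have

$$\beta'\le\frac{\|F(z_*)\|_m+2D}{\|g\|_m-1}\le C(1+D).$$

Hence $D=O(\sqrt\varepsilon)$ for every $z\in\mathcal Z$. Applying (3.10) to the sets $\{z:|\frac1n\|z-x\|^2-E|>\varepsilon'\}$, for each $\varepsilon'>0$, completes the proof. $\square$

For $\alpha=1$ the least error is the convex bound (1.5). In this model, therefore, nothing is gained by giving up the potential.

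**Corollary 3.8.** *Assume (A1)–(A3).*

(i) *We have $\mathcal E_1=\delta(\tau_{\rm cvx}^2-\sigma^2)$.*

(ii) *Let $\mathcal A_n$ be deterministic maximal monotone operators on $\mathbb R^n$. Let $\hat z$ be the least-norm solution of $0\in H^\top(Hz-T)+\mathcal A_n(z)$, with the error counted as infinite if there is no solution. Then $\mathbb P(\frac1n\|\hat z-x\|^2\le\mathcal E_1-\varepsilon)\to0$ for each $\varepsilon>0$.*

*Proof.* (i) We project a score function onto the cone of monotone functions, a device used for convex losses in [9]. Let $S=X+\tau Z$, let $\eta$ attain $R(\tau)$, and put $\psi=I-\eta$. Then $\psi$ minimizes $\mathbb E(\tau Z-\psi(S))^2$ over $\mathcal N_1$.

The function $\psi_B(s)=\mathbb E[\tau Z\mid S=s]$ has derivative $1-\operatorname{Var}(X\mid S=s)/\tau^2\le1$. For a nondecreasing $\phi$, put

$$\tilde\phi(s)=\sup_t\big\{\min(\phi(t),\psi_B(t))-(t-s)_+\big\}.$$

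The terms with $t\le s$ are at most $\phi(s)$, and the others are at most $\psi_B(s)$. So $\tilde\phi$ lies pointwise between $\phi$ and $\psi_B$, and it belongs to $\mathcal N_1$. It follows that $\psi$ is also a minimizer among all nondecreasing functions.

Comparing $\psi$ with its positive multiples gives $\mathbb E[\psi(S)(\tau Z-\psi(S))]=0$, that is, $R(\tau)=\tau^2\mathbb E\eta'(S)$. For this $\eta$, the first condition in (3.2) therefore implies the second. Thus an admissible pair exists at $\tau$ exactly when $R(\tau)\le\delta(\tau^2-\sigma^2)$. By Lemma 3.6 this holds for all $\tau>\tau_1^*$, so $\tau_1^*=\tau_{\rm cvx}$.

(ii) For $t>0$, let $z_t$ solve the inclusion with $\mathcal A_n+tI$ in place of $\mathcal A_n$, and let $u_t\in\mathcal A_n(z_t)$ be the corresponding element. If $\hat z$ exists, then $z_t\to\hat z$ as $t\to0$ [2, Chapter 23].

Replace $\mathcal A_n$ by its Yosida approximation with parameter $\mu$, and call the new solution $z_{t,\mu}$. Monotonicity gives $t\|z_{t,\mu}-z_t\|^2\le\mu\|u_t\|^2/4$. The new regularizer is Lipschitz and strongly monotone, so $z_{t,\mu}$ has the form (1.4).

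For each $n$, choose deterministic $t$ and then $\mu$ so small that $\|z_{t,\mu}-x\|\le\|\hat z-x\|+1$ with probability at least $1-1/n$. Now apply Theorem 3.7(i) with $\alpha=1$. $\square$

**Remark 3.9.** (i) Corollary 3.8(ii) needs some rule for breaking ties: if $\mathcal A_n=0$ and $\sigma=0$, then $x$ itself is a solution.

(ii) If $\sigma=\lambda=0$, then $\hat z$ depends on $H$ only through its kernel. In that case Theorem 3.7 holds for every $H$ of rank $m$ that is independent of $x$ and has a uniformly distributed kernel. This includes i.i.d. centred Gaussian columns with any invertible covariance.

**Example 3.10.** Let $\sigma=\lambda=0$. For $V(z)=Cz$, the point $\hat z$ is the projection of $x$ onto the row space of $H$. Its mean squared error per coordinate is $(1-m/n)\mathbb EX^2$ for every $C\in(0,1)$.

The class $\mathcal N_0$ consists of affine functions. For slope $k$ and the best intercept, the first condition in (3.2) reads $(1-k)^2\operatorname{Var}X\le(\delta-k^2)\tau^2$. The best slope is $k=\delta$, which gives $\mathcal E_0=(1-\delta)\operatorname{Var}X$. Thus $V(z)=0.9999z$, the choice made in [15], selects no better than the best constant map.

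## 4. Application to the sparse recovery problem

We return to the missing $\ell_1$ term. Suppose that $\mathbb P(X\ne0)=\rho\in(0,1)$. The Donoho–Tanner threshold for recovery by $\ell_1$ minimization [8] can be written as follows [1]:

$$\delta_{\ell_1}(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\mathbb E(|Z|-t)_+^2\big\}.\tag{4.1}$$

When $\sigma=0$, Theorem 3.7 says that $\mathcal E_\alpha$ is the least asymptotic error of the viscosity point (1.3) over contractions with constant at most $\alpha$.

**Theorem 4.1.** *Assume Condition 2.4 with $\sigma=0$. Suppose that $\mathbb P(X>0)=\mathbb P(X<0)=\rho/2$, where $0<\rho<1$, and that $0$ is the only atom of $X$.*

(i) *If $\delta<\delta_{\ell_1}(\rho)$, then $\mathcal E_1>0$.*

(ii) *If $\delta>\delta_{\ell_1}(\rho)$, there is a constant $C$, depending only on $\delta$ and the law of $X$, such that for all $\alpha\in[0,1]$,*

$$\frac{\delta(1-\delta)^2\operatorname{Var}X}{36}\,(1-\alpha)^2\le\mathcal E_\alpha\le C(1-\alpha)^2.\tag{4.2}$$

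*Proof.* (i) Suppose that there are admissible pairs $(\tau_j,\eta_j)$ with $\tau_j\to0$. Put $U_j=\tau_j^{-1}(I-\eta_j)(X+\tau_jZ)$. This is a nondecreasing function of $X+\tau_jZ$, and $\mathbb E(Z-U_j)^2\le\delta$. A subsequence converges weakly in $L^2$ to some $U$ with $\mathbb E(Z-U)^2\le\delta$.

Let $y<y'$, and take events $B\subset\{X\le y,|Z|\le K\}$ and $B'\subset\{X\ge y',|Z|\le K\}$ of positive probability. For large $j$ we have $\mathbb E[U_j\mid B]\le\mathbb E[U_j\mid B']$, and this passes to $U$. Hence

$$\phi(y):=\operatorname*{ess\,sup}_{\{X\le y\}}U\le\operatorname*{ess\,inf}_{\{X\ge y'\}}U.$$

The extended-valued function $\phi$ is nondecreasing, and $\phi(X-)\le U\le\phi(X+)$ almost surely. It has countably many jumps, so $U=\phi(X)$ almost surely on $\{X\ne0\}$.

Put $t_+=\max\{\phi(0+),0\}$ and $t_-=\max\{-\phi(0-),0\}$. Then $U^2\ge t_\pm^2$ on $\{\pm X>0\}$, and $-t_-\le U\le t_+$ on $\{X=0\}$. Since $Z$ is independent of $X$,

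$$\delta\ge\mathbb E(Z-U)^2\ge\sum_\pm\Big[\frac\rho2(1+t_\pm^2)+(1-\rho)\mathbb E(Z-t_\pm)_+^2\Big]\ge\delta_{\ell_1}(\rho).$$

This is a contradiction.

(ii) For the lower bound, let $(\tau,\eta)$ be admissible and put $S=X+\tau Z$. Since $l\le\delta$, condition (3.1) gives $(1-\alpha)(1-\delta)h\le2(1-h)$. Hence $1-h\ge(1-\alpha)(1-\delta)/3$. The difference quotients of $I-\eta$ are at least $1-h$, so

$$(1-h)^2\operatorname{Var}X\le\operatorname{Var}(S-\eta(S))\le(\tau+\sqrt\delta\,\tau)^2\le4\tau^2.$$

This proves the first inequality in (4.2).

For the upper bound, let $t>0$ attain (4.1), so that $\rho t=(1-\rho)\mathbb E(|Z|-t)_+$. Let $\chi$ be the projection onto $[-t,t]$. Put $U_0=t\operatorname{sign}X$ on $\{X\ne0\}$ and $U_0=\chi(Z)$ on $\{X=0\}$. Then $\mathbb E[U_0(Z-U_0)]=0$, and therefore

$$\mathbb E(Z-U_0)^2=\mathbb E[Z(Z-U_0)]=\delta_{\ell_1}(\rho)<\delta.$$

For $\mu,\tau\in(0,\frac12)$, define

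$$\eta(s)=(1-\mu\tau)s-(1-\mu)\tau\chi(s/\tau).$$

As $\tau\to0$, the variable $(\eta(S)-X)/\tau$ tends to $Z-(1-\mu)U_0-\mu X$ in $L^2$. So we can fix a small $\mu$ for which (3.2) holds at all small $\tau$.

The slopes of $\eta$ are $l=\mu(1-\tau)$ and $h=1-\mu\tau$, and (3.1) holds whenever $1-\alpha\le\mu^2\tau/2$. Thus $\tau_\alpha^*\le2(1-\alpha)/\mu^2$ for $\alpha$ close or equal to 1. For the remaining $\alpha$, use $\mathcal E_\alpha\le\mathcal E_0$. $\square$

## 5. Conclusions

We determined the least asymptotic error that a data-independent contraction with a given constant can produce in underdetermined Gaussian least squares with i.i.d. unknowns. Coordinatewise contractions approach this error, with a penalty parameter allowed when there is noise. The proof rests on a Steiner formula in which monotonicity takes the place of convexity.

In the noiseless sparse model of Section 4, a contraction can replace the $\ell_1$ penalty above the Donoho–Tanner threshold. The price is a root mean squared error of order exactly $1-\alpha$. Below the threshold, no sequence of contractions has vanishing error.

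Theorem 4.1 does not treat the boundary case $\delta=\delta_{\ell_1}(\rho)$. The asymptotic results also do not cover dependent coordinates, contractions chosen from the data, or the sigmoid matrices of an actual extreme learning machine. Theorems 3.2 and 3.3 hold for each fixed $x\ne z_0$, so they remain available for other signal models.
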